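\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bias}{\mathit{bias}}
\newcommand{\risk}{\mathit{risk}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\calib}{\texttt{Calib}}
\newcommand{\ccalib}{\texttt{C-Calib}}

\begin{document}

\begin{frontmatter}

\title{Bounding Bias and Risk in Score Calibration Through Chebyshev's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \calib{} algorithm of Moslemi and Milani adjusts the scores of a record matcher so that two groups receive nearly the same score distribution. Their main theorem states that the remaining demographic parity bias and the mean distance to the population barycenter score are both $O_p(n^{-1/2})$, where $n$ is the smaller group sample size.

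We derive both bounds from one application of Chebyshev's inequality. The only sampling fact required is the variance of a binomial variable: the proof uses no uniform convergence, quantile-process theory, rank statistics, or density bounds. It gives explicit constants and applies to all continuous score distributions on $[0,1]$.

The bounds also account for the tie-breaking jitter, which the original analysis treats as negligible and which we show must be small. The same estimate yields the companion theorem on equalized odds.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A record matcher gives each pair of records a score that expresses how likely they are to describe the same entity. Since users choose their own thresholds, a fair matcher should treat groups alike at every threshold. To achieve this, Moslemi and Milani~\cite{mm} proposed \calib{}. It finds the rank of a query score in a sample from the query's group, looks up the score of that rank in each group, and averages the results. Their main result~\cite[Theorem~1]{mm} bounds the bias of the output, and its distance from the population version of this map, by $O_p(n^{-1/2})$.

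The difficulty is that an estimated quantile function is evaluated at an estimated rank. A small error in the rank can cause a much larger error in the score.

\begin{example}\label{ex:intro}
Let a group have score density $12(t-\frac12)^2$ on $[0,1]$, so that most scores are near $0$ or $1$. Its quantile function satisfies $Q(\frac12+v)-Q(\frac12)=(v/4)^{1/3}$. At the median, a rank error of order $n^{-1/2}$ therefore becomes a score error of order $n^{-1/6}$. This distribution meets the assumptions of~\cite{mm}, so the theorem cannot be proved by treating quantile functions as Lipschitz. \hfill$\blacksquare$
\end{example}

The proof in~\cite{mm} invokes the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality for the bias and an $L^1$ rate for empirical quantiles for the risk. Its risk calculation uses the true rank and the true group weights, so the effect in Example~\ref{ex:intro} is left untreated. The closest complete analysis we know is that of Chzhen et al.~\cite{chzhen}, for a sample-split version of the same estimator in fair regression. They obtain fairness from the DKW inequality. Their risk bound combines Wasserstein convergence rates, rank statistics, and a peeling argument, and it assumes densities bounded above and below.

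We avoid these tools by asking only whether the score that the algorithm looks up exceeds a fixed number $t$. The answer is the sign of a difference of two sample proportions, and Chebyshev's inequality bounds the probability that this sign is wrong. Integrating over the query and over $t$ finishes the proof. This gives two results.

\noindent\textbf{(1) An elementary proof for demographic parity.} One short lemma gives both conclusions of~\cite[Theorem~1]{mm}. It treats the errors in the rank and in the quantile function together, and it does not need them to be independent.

\noindent\textbf{(2) A full proof for equalized odds.} The same lemma yields~\cite[Theorem~2]{mm}, for which only a sketch is given there. For this second result we do use the DKW inequality, because the labels come from a threshold fitted to the same data.

Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the setting. Section~\ref{sec:calib} contains the main proof, and Section~\ref{sec:cond} treats equalized odds. Section~\ref{sec:rw} credits the ideas used, and Section~\ref{sec:conclusion} concludes.

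\section{Preliminaries}\label{sec:prelim}

\subsection{Matching Scores and Fairness Measures}

Let $X$ be a random record pair with group $A\in\{a,b\}$, true label $Y\in\{0,1\}$, and score $s(X)\in[0,1]$. Put $\alpha=\Pr(A=a)\in(0,1)$. For a real-valued score $s'$, the positive rate of group $g$ at threshold $\theta$ is
\[
\PR_g(s',\theta)=\Pr(s'(X)\ge\theta\mid A=g).
\]
Conditioning also on $Y=1$ or on $Y=0$ defines $\TPR_g$ or $\FPR_g$. Demographic parity (DP) asks that $\PR$ agree across groups, and equalized odds (EOD) asks this of both $\TPR$ and $\FPR$. We write $\|V\|_2=(\E V^2)^{1/2}$.

\subsection{Quantiles and the Barycenter}

Let $F_g$ be the CDF of $s(X)$ given $A=g$, and let $R_g=1-F_g$. The quantile function $Q_g(u)=\min\{t\in[0,1]:F_g(t)\ge u\}$ satisfies
\begin{equation}\label{eq:inverse}
Q_g(u)>t\iff u>F_g(t)\qquad(u,t\in[0,1]).
\end{equation}
The \emph{population barycenter score} is
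\begin{equation}\label{eq:bary}
s^*(X)=\alpha\,Q_a(U)+(1-\alpha)\,Q_b(U),\qquad U=F_A(s(X)).
\end{equation}
When $F_a$ and $F_b$ are continuous, $U$ is uniform on $[0,1]$ within each group. Every function of $U$, including $s^*$, then satisfies DP at all thresholds.

\section{Problem Definition}\label{sec:problem}

\begin{definition}[Bias and risk~\cite{mm}]
For a score $\hat s$ and $\Phi\in\{\PR,\TPR,\FPR\}$,
\begin{align*}
\bias(\hat s,\Phi)&=\int_0^1|\Phi_a(\hat s,\theta)-\Phi_b(\hat s,\theta)|\,d\theta,\\
\risk(s^*,\hat s)&=\E_X|s^*(X)-\hat s(X)|.
\end{align*}
\end{definition}

The rates and the expectation $\E_X$ refer to a fresh pair, with $\hat s$ held fixed. When $\hat s$ is built from a sample, bias and risk are random variables, and the task is to bound them.

As in the statement of~\cite[Theorem~1]{mm}, the target $s^*$ is the score~\eqref{eq:bary}. It is the fair score closest to $s$ in mean square~\cite{chzhen,legouic}, although we use no optimality property.\footnote{The text of~\cite{mm} also describes $s^*$ as closest to $s$ in mean absolute distance, which is not true in general. With $w=\int_0^1|Q_a-Q_b|$, its distance is $2\alpha(1-\alpha)w$. The fair score $Q_b(U)$ has distance $\alpha w$, which is smaller if $\alpha<1/2$ and $w>0$.}

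\section{Barycenter Score Calibration}\label{sec:calib}

We first describe the algorithm, and then state and prove its guarantee.

\subsection{\calib{} Algorithm}

The input is a set $D$ of $N$ pairs, of which $n_h$ belong to group $h$. Put $n=\min(n_a,n_b)$ and $\hat\alpha=n_a/N$. The algorithm adds a jitter $\xi_i$ to the score of the $i$th pair and stores the results in one list per group. Let $\hat R_h(t)$ be the fraction of list $h$ that exceeds $t$.

Given a query from group $g$ with score $x$, it selects the $k_h$th largest entry $z_h(x)$ of each list $h$, where
\begin{equation}\label{eq:index}
\Bigl|\frac{k_h}{n_h}-\hat R_g(x)\Bigr|\le\frac2n,
\end{equation}
and returns
\[
\hat s=\hat\alpha\,z_a(x)+(1-\hat\alpha)\,z_b(x).
\]

Condition~\eqref{eq:index} covers each indexing convention in~\cite{mm}. Write $m=n_g\hat R_g(x)$. The pseudocode there gives $k_h=\lceil mn_h/n_g\rceil+1$ or $k_h=\lceil mn_h/n_g\rceil$, according as arrays start at $0$ or $1$. The worked example uses $k_h=\lceil(m+1)n_h/n_g\rceil$. In each case, an index outside $\{1,\dots,n_h\}$ is moved to the nearest endpoint.

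\subsection{Theoretical Analysis of \calib{}}

We work under two assumptions.
\begin{itemize}
\item \emph{Assumption 1}: $F_a$ and $F_b$ are continuous. This is weaker than the absolute continuity and common support required in~\cite{mm}.
\item \emph{Assumption 2}: The pairs in $D$ are i.i.d.\ copies of $X$. The jitters are i.i.d.\ $\mathcal N(0,\sigma^2)$, independent of the pairs, with $\sigma\ge0$.
\end{itemize}

In~\cite{mm} the jitter is taken to be arbitrarily small, and the proof treats list $h$ as a sample from $F_h$, which amounts to setting $\sigma=0$. We keep its effect explicit. Let $G_h(t)=\E F_h(t-\xi_1)$ be the CDF of a jittered score, and put
\[
\eta=\max_h\sup_t|G_h(t)-F_h(t)|,\qquad M=\max_i|\xi_i|,\qquad J=8\eta+\E M.
\]
Then $J=0$ when $\sigma=0$. For each $N$ we also have $J\to0$ as $\sigma\to0$, since $F_h$ is uniformly continuous and $\E M\le\sigma\sqrt N$. We call the jitter \emph{negligible} if $J=O(N^{-1/2})$. This includes $\sigma=0$ and every sufficiently small choice $\sigma=\sigma_N$.

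\begin{theorem}\label{th:main}
Under Assumptions 1--2, and conditionally on the group memberships in $D$ with $n\ge1$,
\[
\E\,\bias(\hat s,\PR)\le2B,\qquad \E\,\risk(s^*,\hat s)\le B+|\hat\alpha-\alpha|,
\]
where $B=4/\sqrt n+8/n+J$. In particular, with negligible jitter,
\[
\bias(\hat s,\PR)=O_p(n^{-1/2}),\qquad \risk(s^*,\hat s)=O_p(n^{-1/2}).
\]
\end{theorem}

Both bounds follow from an estimate for a single selected entry.

\begin{lemma}\label{lem:entry}
Let $F_a,F_b$ be continuous. Take any two lists, random or not, of fixed lengths $n_a,n_b\ge1$ and with entries in $[-M,1+M]$. Suppose that $\|\hat R_h(t)-R_h(t)\|_2\le\rho$ for each $h$ and each $t\in[0,1]$. If a query from group $g$ has score $S\sim F_g$ independent of the lists, then for each $h$,
\[
\E\,|z_h(S)-Q_h(F_g(S))|\le8\rho+8/n+\E M.
\]
\end{lemma}

\begin{proof}
Fix $x,t\in[0,1]$ and set
\[
d=R_h(t)-R_g(x),\qquad \hat d=\hat R_h(t)-k_h/n_h.
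\]
By~\eqref{eq:index} and the triangle inequality, $\|\hat d-d\|_2\le\delta:=2\rho+2/n$. The $k$th largest entry of a list exceeds $t$ exactly when at least $k$ entries do. Together with~\eqref{eq:inverse}, this gives
\[
z_h(x)>t\iff\hat d\ge0,\qquad Q_h(F_g(x))>t\iff d>0.
\]
Let $W(x,t)$ be the event that exactly one of $z_h(x)$ and $Q_h(F_g(x))$ exceeds $t$. It forces $|\hat d-d|\ge|d|$, so by Chebyshev's inequality its probability is at most $\min\{1,\delta^2/d^2\}$.

Now take $x=S$. Then $d$ is uniform on an interval of length one, so
\[
\Pr(W(S,t))\le\int_{-\infty}^{\infty}\min\{1,\delta^2/v^2\}\,dv=4\delta.
\]
The set of $t\in[0,1]$ for which $W(S,t)$ occurs is the interval between $z_h(S)$ and $Q_h(F_g(S))$, less a piece of length at most $M$ outside $[0,1]$. Hence
\[
\E\,|z_h(S)-Q_h(F_g(S))|\le\int_0^1\Pr(W(S,t))\,dt+\E M\le4\delta+\E M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
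Given the group memberships, $\hat R_h(t)$ is a binomial proportion with mean $1-G_h(t)$ and variance at most $1/(4n)$. Lemma~\ref{lem:entry} thus applies with $\rho=1/(2\sqrt n)+\eta$, and its bound equals $B$. Put
\[
\bar s=\hat\alpha\,Q_a(U)+(1-\hat\alpha)\,Q_b(U),\qquad e_g=\E_X\bigl[\,|\hat s-\bar s|\bigm|A=g\bigr].
\]
Averaging the lemma over $h$ with weights $\hat\alpha$ and $1-\hat\alpha$ gives $\E e_g\le B$.

\emph{Bias bound:} As a function of $U$, the score $\bar s$ has the same positive rates in both groups. Therefore
\begin{equation}\label{eq:bias}
\begin{aligned}
\bias(\hat s,\PR)&\le\sum_g\E_X\Bigl[\int_0^1\bigl|\one\{\hat s\ge\theta\}-\one\{\bar s\ge\theta\}\bigr|\,d\theta\Bigm|A=g\Bigr]\\
&\le e_a+e_b.
\end{aligned}
\end{equation}

\emph{Risk bound:} Since $|\bar s-s^*|\le|\hat\alpha-\alpha|$,
\[
\risk(s^*,\hat s)\le\alpha e_a+(1-\alpha)e_b+|\hat\alpha-\alpha|.
\]

Taking expectations proves the two inequalities. The $O_p$ statements follow from Markov's inequality, because $\sqrt n\,B\le12+\sqrt N J$, $\E[n(\hat\alpha-\alpha)^2]\le N\operatorname{Var}(\hat\alpha)\le1/4$, and $\Pr(n=0)\to0$.
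\end{proof}

The next example is not part of the proof. It shows that the original theorem has to be read with vanishing jitter, since both conclusions can fail for any fixed $\sigma>0$.

\begin{example}
Fix $\sigma>0$, and let $F_a(x)=x^2$ and $F_b(x)=x$ on $[0,1]$. Then $G_a$ and $G_b$ are continuous and strictly increasing, and $G_a<G_b$ everywhere. By the law of large numbers, the output for a query $x$ from group $g$ converges almost surely to
\[
T_g(x)=\alpha\,G_a^{-1}(G_g(x))+(1-\alpha)\,G_b^{-1}(G_g(x)).
\]
Since $T_a(0)<0<T_b(0)$, we can choose $c,x_0\in(0,1)$ with $T_a(x_0)<0$ and $T_b(0)>c$. Under each indexing convention above, the output is nondecreasing in $x$. So eventually every query in group $b$ receives a score above $c$, while every query in group $a$ with $x\le x_0$ receives a negative score. The bias is then at least $cx_0^2$. By~\eqref{eq:bias} with $s^*$ in place of $\bar s$, the risk is at least $\min(\alpha,1-\alpha)\,cx_0^2$. \hfill$\blacksquare$
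\end{example}

\section{Conditional Score Calibration}\label{sec:cond}

Lemma~\ref{lem:entry} does not require the lists to be i.i.d.\ samples. It therefore also applies to lists that contain mislabeled pairs.

\subsection{\ccalib{} Algorithm}

The algorithm \ccalib{} of~\cite{mm} computes a threshold $\gamma$ from $D$ and predicts labels by $\hat Y=\one\{s(X)\ge\gamma\}$. It then runs \calib{} on those pairs in $D$ whose predicted label equals that of the query. We allow any rule for choosing $\gamma$. If a required list is empty, we let the algorithm return $s(X)$.

\subsection{Theoretical Analysis of \ccalib{}}

Suppose that each of the four cells $\{Y=y,A=h\}$ has probability $\pi_{y,h}\ge\pi>0$, as is needed to define the rates. The score CDF $F_{y,h}=1-R_{y,h}$ of each cell is continuous by Assumption~1. In this section, the maximum defining $\eta$ is taken over the four cells.

The oracle $s^\star(X,Y)$ is the score~\eqref{eq:bary} formed within the true stratum $Y=y$, using the CDFs $F_{y,h}$ and the weight $\alpha_y=\Pr(A=a\mid Y=y)$. It satisfies EOD at every threshold. Let $\varepsilon_n=\Pr(\hat Y\ne Y\mid D)$ be the mislabeling rate on a fresh pair.

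\begin{theorem}\label{th:cond}
Under Assumptions 1--2 with negligible jitter, the output $\hat s$ of \ccalib{} satisfies
\[
\bias(\hat s,\TPR)+\bias(\hat s,\FPR)+\risk(s^\star,\hat s)\le O_p(N^{-1/2})+C\varepsilon_n,
\]
where $C$ depends only on $\pi$.
\end{theorem}

This implies~\cite[Theorem~2]{mm}, which has the smallest cell count in place of $N$ and $\varepsilon^\star+|\varepsilon_n-\varepsilon^\star|\ge\varepsilon_n$ in place of $\varepsilon_n$. There $\varepsilon^\star$ denotes the smallest mislabeling rate of any threshold.

We use the DKW inequality~\cite{massart}: the empirical CDF $H_N$ of $N$ i.i.d.\ real variables with any CDF $H$ satisfies $\Pr(\sup|H_N-H|>\lambda)\le2e^{-2N\lambda^2}$ for all $\lambda>0$.

\begin{proof}
\emph{Accuracy of the lists:} Let $V$ denote either the original or the jittered score. Let $\kappa$ be the supremum of the absolute gap between frequency in $D$ and probability for the events $\{Y=y,A=h,V>t\}$, over all cells, both choices of $V$, and all $t\in[-\infty,\infty)$. Applying DKW to the eight variables $\exp(V)\one\{Y=y,A=h\}$ gives $\kappa=O_p(N^{-1/2})$. By taking limits, $\kappa$ also bounds the gaps with $V\ge t$ in place of $V>t$.

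For each group, the false positives $\{Y=0,A=h,s(X)\ge\gamma\}$ form one such event, and the false negatives form a difference of two. So the mislabeled fraction of $D$ is at most $\varepsilon_n+6\kappa$.

Let the list for predicted label $y$ and group $h$ have length $N\hat\pi_{y,h}$, and let $\hat R_{y,h}(t)$ be the fraction of it that exceeds $t$ (zero if it is empty). Replacing predicted labels by true labels, then frequencies by probabilities, and then removing the jitter, we obtain
\[
|\hat\pi_{y,h}\hat R_{y,h}(t)-\pi_{y,h}R_{y,h}(t)|\le\Delta:=\varepsilon_n+7\kappa+\eta.
\]
Taking $t=-\infty$ gives $|\hat\pi_{y,h}-\pi_{y,h}|\le\Delta$. Suppose first that $\Delta\le\pi/2$. Then every list has length at least $N\pi/2$, and
\[
|\hat R_{y,h}(t)-R_{y,h}(t)|\le2\Delta/\pi,\qquad|\hat\alpha_y-\alpha_y|\le2\Delta/\pi,
\]
where $\hat\alpha_y=\hat\pi_{y,a}/(\hat\pi_{y,a}+\hat\pi_{y,b})$. Both follow from the inequality $p|\hat r-r|\le|\hat p-p|+|\hat p\hat r-pr|$, valid for $p\ge0$ and $\hat r\in[0,1]$.

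\emph{Bias and risk bounds:} Hold $D$ and its jitters fixed, and draw a query from the cell $(y,g)$. Suppose it is calibrated against the two lists with predicted label $y$. By Lemma~\ref{lem:entry} with $\rho=2\Delta/\pi$, and the bound on $\hat\alpha_y$, the result has mean distance at most $18\Delta/\pi+16/(N\pi)+M$ from $s^\star$.

The algorithm uses exactly these lists unless $\hat Y\ne Y$, which has probability at most $\Delta/\pi$ within the cell. Since $|\hat s-s^\star|\le1+M$ always holds,
\[
e_{y,g}:=\E_X\bigl[\,|\hat s-s^\star|\bigm|Y=y,A=g\bigr]\le\frac{19\Delta}{\pi}+\frac{16}{N\pi}+2M.
\]
This also holds when $\Delta>\pi/2$, because the right side then exceeds $1+M$.

The risk is a weighted average of the four numbers $e_{y,g}$. By~\eqref{eq:bias}, applied within each true stratum with $s^\star$ in place of $\bar s$, the two biases add up to at most $\sum_{y,g}e_{y,g}$. Finally, $\kappa+\eta+M=O_p(N^{-1/2})$.
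\end{proof}

\section{Related Work}\label{sec:rw}

\subsection{Fairness in Record Matching}

The two algorithms and the asymptotic statements proved here are due to Moslemi and Milani~\cite{mm}. Kwegyir-Aggrey et al.~\cite{kwegyir} earlier measured fairness across all thresholds by the Wasserstein-1 distance. From that viewpoint, \eqref{eq:bias} is the usual coupling bound combined with the triangle inequality.

\subsection{Fairness in Regression}

The score~\eqref{eq:bary} was identified as the optimal fair regressor by Chzhen et al.~\cite{chzhen} and by Le Gouic, Loubes, and Rigollet~\cite{legouic}. The jittered plug-in estimator comes from~\cite{chzhen}, whose Proposition~4.1 and Theorem~4.4 are the nearest predecessors of Theorem~\ref{th:main}. Those results also cover matters that lie outside~\cite{mm} and this paper, such as error in the base regressor and fairness in the Kolmogorov distance. Sample splitting and the DKW inequality are likewise used in the recent counterfactual extension of Generali Lince et al.~\cite{lince}.

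\subsection{Empirical Quantiles and Plug-in Rules}

Lemma~\ref{lem:entry} combines two classical ideas. The first is to write an $L^1$ distance as an integral over thresholds and then use a binomial variance. This is the standard way to bound the Wasserstein-1 error of one empirical distribution; see Bobkov and Ledoux~\cite[Section~3]{bl}. The second is that a plug-in classifier departs from the ideal one only when its estimation error is at least the margin~\cite{dgl,at}. The peeling argument of~\cite{chzhen} also draws on~\cite{at}. Here the margin is measured on the rank scale, where it is uniformly distributed, and this is why no density condition is needed.

Compositions of empirical CDFs and quantile functions have also been studied for their limit laws. Beare and Kaji~\cite{bk} treat the composition in the opposite order in $L^1$, with the DKW inequality among their tools. Chhor et al.~\cite{chhor} prove root-$n$ asymptotic normality for the mean of an empirical quantile function composed with an empirical CDF. We use neither result.

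\section{Conclusion and Future Work}\label{sec:conclusion}

The bias and risk guarantees for \calib{} reduce to estimating the sign of a difference of two proportions, and a variance bound is enough for that. The same estimate tolerates mislabeled calibration pairs and so covers \ccalib{}.

In practice, candidate pairs often share records and are therefore dependent. Lemma~\ref{lem:entry} asks only for a mean-square bound at each threshold. Proving such bounds for common blocking schemes would extend the guarantee to dependent calibration sets.

\end{document}
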